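# Learning Equal-Weight Ising Model Pairs Outside Their Cores: Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the joint approximate recovery of two zero-field Ising models on $p$ vertices that have a known common coupling $\lambda>0$ and agree on a known cluster. The sufficient condition of Sihag and Tajer is exponential in the largest neighborhood weight, linear in the number of edges, and almost independent of the allowed distortion. We give a guarantee that places no restriction on the graphs. The *$\kappa$-core* of a graph consists of the vertices that cannot be separated from some other vertex at a free energy cost of at most $\kappa$. For fixed $\lambda$ and fixed error probability, $O((1+\kappa)e^{4\kappa}\log p)$ samples suffice to find every edge that avoids the $\kappa$-core, with no false edges. A shared edge is found if it avoids the core of either graph. The decoder runs in polynomial time for fixed $\kappa$ and $\lambda$. For $\lambda\le1$ and large enough graph classes, the exponent $4\kappa$ is optimal. In the worst case, lowering the guaranteed distortion by one edge requires a sample size exponential in that distortion. A variant based on edge cuts allows couplings $\pm\lambda$, using exhaustive search and losing a factor of four in the distortion.

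## 1 Introduction

A graphical model records which of its variables interact directly, and structure learning infers these interactions from samples. When two systems are related, their graphs may be known to coincide on some vertices, so that the samples of each carry information about the other.

Sihag and Tajer [2019] studied this problem for pairs of Ising models with at most $k$ edges, allowing $d$ edge errors in each graph. Their Theorem 1 gives a sufficient sample size for maximum likelihood decoding of order

$$\frac{\zeta^2}{\sinh^2(\lambda/4)}\Big(k\log p+\log\frac1\delta\Big),\tag{1}$$

where $\log\zeta$ is the maximum neighborhood weight and $\delta$ is the error probability. The distortion $d$ enters only a lower-order term. A single vertex of large degree therefore makes (1) exponentially large, even if the decoder may miss all of its edges. This paper replaces $\log \zeta$ with a quantity that is never larger, can stay bounded in the presence of hubs, and is nonincreasing in $d$.

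### 1.1 Related Work

Santhanam and Wainwright [2012] gave necessary and sufficient conditions for selecting a single Ising model. Tandon et al. [2014] obtained lower bounds from pairs of vertices joined by many short paths, and Scarlett and Cevher [2016] extended such bounds to approximate recovery. Varici et al. [2021] considered learning only the shared part of a pair.

The general efficient algorithms for exact recovery assume a bounded degree or a bounded neighborhood weight [Bresler, 2015, Vuffray et al., 2016, Klivans and Meka, 2017, Wu et al., 2019]. Lokhov et al. [2018] place the optimal power of $\zeta$ between 1 and 4. Gaitonde and Mossel [2024] and Chandrasekaran and Klivans [2025] go beyond bounded neighborhood weight for models such as spin glasses, using polynomially many samples.

Unbounded degrees have been treated for trees [Chow and Liu, 1968], under correlation decay and local separation [Anandkumar et al., 2012], and for a few hubs under incoherence conditions [Tandon and Ravikumar, 2014]. Closest in spirit is the work of Wu et al. [2013], whose conditional independence tests over small separators use $O(\log p)$ samples. Their guarantee assumes a small separator and a testing margin for every pair of vertices. Here the graph is arbitrary, and we determine the optimal exponential cost of learning its loosely connected part.

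### 1.2 Contributions

For equal-weight ferromagnets, Theorem 1 recovers every edge outside the $\kappa$-core with a sample size that depends on neither $k$ nor $\zeta$. Theorem 2 gives a weaker distortion guarantee for couplings $\pm\lambda$. Theorems 3 and 4 show that, in the parameter ranges stated there, neither the exponent nor the distortion in Theorem 1 can be reduced.

The main idea is a parity argument. We identify the edges across inexpensive cuts only well enough to know, modulo two, how many edges cross any two of them. A vertex outside the core is a sum of such cuts over $\mathbb F_2$. Parities add without accumulating error, so the degree of the vertex plays no role.

Several ingredients are borrowed. Removing edges by reweighting samples is the idea behind interaction screening [Vuffray et al., 2016]. Our test of a cut checks detailed balance for a Metropolis move, and is related to minimum probability flow [Sohl-Dickstein et al., 2011]. The uncrossing of cuts goes back to Gomory and Hu [1961].

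## 2 Graph Model

Let $V=\{1,\dots,p\}$ with $p\ge2$. For $x\in\{-1,1\}^p$ and a pair $e=\{u,v\}$, write $x_e\triangleq x_ux_v$. For a set $A$ of pairs, define

$$h_A(x)\triangleq\lambda\sum_{e\in A}x_e,\qquad Z_A\triangleq\sum_x e^{h_A(x)},\qquad P_A(x)\triangleq\frac{e^{h_A(x)}}{Z_A}.\tag{2}$$

The Ising model on $\mathcal G=(V,E)$ is $P_E$, where $\lambda>0$ is known. Its maximum neighborhood weight $\log\zeta$ is $\lambda$ times its maximum degree.

For $S\subseteq V$, let $\partial S$ be the set of all pairs with exactly one end in $S$, and let $x^S$ be $x$ with the signs in $S$ reversed. An edge *meets* a set of vertices if at least one of its ends lies in that set.

**Definition 1 (Separation cost and core).** The separation cost of $S\subseteq V$ is

$$\phi(S)\triangleq\log\frac{Z_E}{Z_{E\setminus\partial S}}.\tag{3}$$

For $\kappa>0$, a set $S$ is *light* if $\phi(S)\le\kappa$. The $\kappa$-core $H_\kappa(\mathcal G)$ is the set of vertices $w$ for which there is a vertex $v\ne w$ such that no light set contains exactly one of $w$ and $v$.

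Lemma 1 shows that $\phi(S)\le\lambda|E\cap\partial S|$. By Menger's theorem, every core vertex is therefore joined to some other vertex by more than $\kappa/\lambda$ edge-disjoint paths. In particular, the core is empty for $\kappa\ge\log\zeta$, and the core of any forest is empty for $\kappa\ge\lambda$.

The cost can also be far below the cut weight. In $K_{2,b}$, summing over the degree-two vertices gives $\phi(\{u\})\le b\log\cosh2\lambda\le2\lambda^2b$ for each hub $u$. For $\lambda=b^{-1/2}$ the 2-core is thus empty, although every cut between the hubs has weight at least $\sqrt b$.

## 3 Joint Structure Learning

We use the similarity model and recovery criterion of Sihag and Tajer [2019].

**Definition 2 (Class $\mathcal I_\eta$).** Fix a known cluster $V_c\subseteq V$ of size $\lfloor\eta p\rfloor$ and $\gamma\in(0,1]$. The class $\mathcal I_\eta$ consists of the pairs $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, with $|E_i|\le k$, whose edges inside $V_c$ coincide and number at most $\gamma k$.

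A decoder observes $n$ independent samples from each model and returns $(\hat E_1,\hat E_2)$. Its error probability over a subclass $\mathcal C$ at distortion $d$ is

$$\mathsf P(\mathcal C,d)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\mathcal C}\mathbb P\Big[\max_i|E_i\triangle\hat E_i|>d\Big].\tag{4}$$

**Definition 3 (Class $\mathcal I_\eta(\kappa,m)$).** An edge inside $V_c$ is *$\kappa$-hidden* if it meets both $H_\kappa(\mathcal G_1)$ and $H_\kappa(\mathcal G_2)$. Any other edge of $\mathcal G_i$ is $\kappa$-hidden if it meets $H_\kappa(\mathcal G_i)$. The class $\mathcal I_\eta(\kappa,m)$ consists of the pairs in $\mathcal I_\eta$ in which each graph has at most $m$ $\kappa$-hidden edges.

## 4 Sample Complexity: Main Results

### 4.1 Sufficient Conditions

**Theorem 1.** *Let $\kappa>0$, $\delta\in(0,1)$ and $N\triangleq\lceil(2\kappa+4)/\log\cosh\lambda\rceil$. Suppose that*

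$$n\ge\frac{10^4\,e^{4\kappa}}{(1-e^{-\lambda})^2}\Big(6N\log p+\log\frac{12}\delta\Big).\tag{5}$$

*There is a decoder, using $np^{O(N)}$ operations on real numbers, such that for every pair in $\mathcal I_\eta$ the following holds with probability at least $1-\delta$. For both $i$, we have $\hat E_i\subseteq E_i$, and $\hat E_i$ contains every edge of $\mathcal G_i$ that is not $\kappa$-hidden. In particular, $\mathsf P(\mathcal I_\eta(\kappa,d),d)\le\delta$ for every $d$.*

The decoder needs no knowledge of the cores, since it can use the largest $\kappa$ that (5) permits. For a given pair and distortion $d$, the relevant parameter is then the smallest $\kappa$ at which each graph has at most $d$ hidden edges.

*Gain from distortion.* Fix $\lambda,a,b,\vartheta>0$, and suppose that both graphs satisfy $\sum_u\deg(u)^{1+a}\le bp$. Core vertices have degree above $\kappa/\lambda$, so at most $bp(\lambda/\kappa)^a$ edges are hidden. Hence $O(\log (p/\delta))$ samples and polynomial time achieve distortion $\vartheta p$. On the same graphs, (1) can be exponential in $p^{1/(1+a)}$.

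*Gain from side information.* Let the shared graph consist of two hubs and $b$ leaves, each attached to one hub. Let $\mathcal G_2$ have no other edge, and let the hubs have $b'<b/2$ common neighbors outside $V_c$ in $\mathcal G_1$. For fixed $\lambda$, Theorem 1 with $\kappa=\lambda$ achieves distortion $2b'$ from $O(\log (p/\delta))$ samples. On the other hand, moving all leaves from one hub to the other changes the law of $\mathcal G_1$ by at most $(\cosh2\lambda)^{-b'}$ in total variation, since this bounds the probability that the hubs disagree. Learning $\mathcal G_1$ alone to the same distortion therefore takes $\Omega((\cosh2\lambda)^{b'})$ samples.

The next result allows negative couplings. For an integer $c\ge1$, let $H^c(\mathcal G)$ be the set of vertices joined to some other vertex by more than $c$ edge-disjoint paths. Let $d^c(\mathcal G)$ be the number of edges meeting $H^c(\mathcal G)$.

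**Theorem 2 (Signed couplings).** *Let each edge carry a coupling $\pm\lambda$ of unknown sign, and suppose that*

$$n\ge\frac{36\,e^{4\lambda c}}{\tanh^2\lambda}\Big(8c\log p+\log\frac4\delta\Big).\tag{6}$$

*There is an exhaustive-search decoder that, for every pair of graphs, achieves $|E_i\triangle\hat E_i|\le4d^c(\mathcal G_i)$ for both $i$ with probability at least $1-\delta$.*

### 4.2 Necessary Conditions

**Theorem 3 (Optimality of the exponent).** *Let $\lambda\le1$, $\kappa\ge28$, $p\ge2\kappa/\lambda$ and $\gamma k\ge2(\kappa/\lambda)^2$. Set $M\triangleq\min\{\gamma k,\,p\kappa/\lambda\}$, and let $d\ge0$ be an integer with $d+1\le M/512$. Any decoder with $\mathsf P(\mathcal I_\eta(\kappa,0),d)\le1/4$ requires*

$$n\ge c_0\,\frac{e^{4\kappa}}{\lambda^2}\log\frac M{d+1},\tag{7}$$

*where $c_0>0$ is an absolute constant. This remains true for the subclass of pairs with $\log\zeta\le\kappa$.*

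Under these hypotheses, fix $\lambda$ and $\delta\le1/4$, and suppose that $M/(d+1)\ge p^{\Omega(1)}$. Then (5) and (7) determine the sample complexity of $\mathcal I_\eta(\kappa,d)$ at distortion $d$ within a factor $O(\kappa)$.

Theorem 3 also explains why (5) contains $e^{4\kappa}$ while (1) contains $\zeta^2$. Take $\lambda=1$, $d=0$, $\kappa=\log\zeta$, $p=\lceil2\kappa\rceil$ and $k=\lceil2\kappa^2/\gamma\rceil$. Then (7) exceeds (1) by an unbounded factor as $\zeta\to\infty$. Thus (1) is not valid as a guarantee for all pairs of neighborhood weight at most $\log\zeta$. The step that fails is the divergence lower bound quoted from Santhanam and Wainwright [2012, Lemma 4], which the graphs of Lemma 8 violate. That bound is not used here.

**Theorem 4 (Optimality of the distortion).** *Let $m$ be a positive multiple of 8 with $m\le\gamma k$ and $p\ge m/2+4$. For all $\kappa,\lambda>0$, any decoder with $\mathsf P(\mathcal I_\eta(\kappa,m),m-1)\le1/4$ requires*

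$$n\ge\tfrac1{28}(\cosh2\lambda)^{m/4}.\tag{8}$$

On this class, distortion $m$ is achievable with a sample size independent of $m$, whereas distortion $m-1$ needs one exponential in $m$.

## 5 Conclusion

For equal-weight Ising pairs, the sufficient sample size for approximate recovery can be stated in terms of separation costs, with no bound on degrees or on the number of edges. The resulting exponent and distortion are optimal in the worst case. The polynomial factors are not settled. For fixed $\kappa=\lambda c$ and $\lambda\to0$, the bounds (5), (6) and (7) scale as $\lambda^{-4}$, $\lambda^{-3}$ and $\lambda^{-2}$. The parity argument also requires couplings of equal magnitude, and unequal couplings are not covered.

## A Proofs of Sufficient Conditions

We first consider one graph $(V,E)$. Write $P\triangleq P_E$, and let $\mathbb E$, $\mathbb E_A$ and $\hat{\mathbb E}$ denote expectation under $P$, under $P_A$, and under the empirical distribution.

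We use the Griffiths inequalities [Griffiths, 1967, Kelly and Sherman, 1968]: the expectation under $P_A$ of any product of spins is nonnegative and nondecreasing in $A$. We also use the identities

$$\partial(S\triangle T)=\partial S\triangle\partial T,\qquad P(x^S)=e^{-2h_{E\cap\partial S}(x)}P(x).\tag{9}$$

**Lemma 1.** *The function $A\mapsto\log Z_A$ is increasing and supermodular. For $A\subseteq E$,*

$$e^{-\lambda|A|}\le\mathbb E[e^{-h_A}]=\frac{Z_{E\setminus A}}{Z_E}\le(\cosh\lambda)^{-|A|}.\tag{10}$$

*Moreover, $\mathbb E[1/\cosh h_{E\cap\partial S}]=e^{-\phi(S)}$ for every $S\subseteq V$.*

*Proof.* For $e\notin B$, we have $Z_{B\cup\{e\}}/Z_B=\cosh\lambda+\mathbb E_B[x_e]\sinh\lambda$. This ratio lies in $[\cosh\lambda,e^\lambda]$ and is nondecreasing in $B$, which proves the first claim and (10).

For the last claim, let $F=E\cap\partial S$, so that $P=e^{-\phi(S)}e^{h_F}P_{E\setminus F}$. Flipping $S$ preserves $P_{E\setminus F}$ and negates $h_F$. Hence $\mathbb E_{E\setminus F}[e^{h_F}/\cosh h_F]=1$. $\square$

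**Lemma 2.** *If $w\notin H_\kappa(\mathcal G)$, then $V\setminus\{w\}$ is a disjoint union of light sets.*

*Proof.* Let $E[S]$ be the set of edges inside $S$, and put $z(S)\triangleq\log(2^{-p}Z_{E[S]})$. We have $E[S]\cap E[T]=E[S\cap T]$ and $E[S]\cup E[T]\subseteq E[S\cup T]$, so $z$ is supermodular by Lemma 1. Therefore $\phi(S)=z(V)-z(S)-z(V\setminus S)$ is symmetric and submodular. Applying submodularity to $S$ and $V\setminus T$ gives

$$\phi(S\setminus T)+\phi(T\setminus S)\le\phi(S)+\phi(T).\tag{11}$$

By Definition 1 and symmetry, $V\setminus\{w\}$ is a union of light sets. Choose such a family with the least total size. If two members $S,T$ intersect, then by (11) one of $S\setminus T$ and $T\setminus S$ is light. Substituting it for $S$ or $T$, respectively, preserves the union and lowers the total size, a contradiction. $\square$

The next lemma is the source of the exponent 4.

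**Lemma 3.** *Let $S,T\subseteq V$. If an event $C$ intersects $\{x,x^S,x^T,x^{S\triangle T}\}$ for every $x$, then*

$$P(C)\ge\tfrac1{16}e^{-2\phi(S)-2\phi(T)}.\tag{12}$$

*Proof.* Let $R\triangleq E\cap(\partial S\cup\partial T)$ and $Q\triangleq P_{E\setminus R}$. Both flips preserve $Q$, so $Q(C)\ge1/4$.

Set $\rho\triangleq Z_E/Z_{E\setminus R}=\mathbb E_{E\setminus R}[e^{h_R}]$. Supermodularity and monotonicity give $Z_{E\setminus\partial S}Z_{E\setminus\partial T}\le Z_EZ_{E\setminus R}$, that is, $\rho\le e^{\phi(S)+\phi(T)}$. Expanding $e^{\pm h_R}=\prod_{e\in R}(\cosh\lambda\pm x_e\sinh\lambda)$ and using the Griffiths inequalities gives $\mathbb E_{E\setminus R}[e^{-h_R}]\le\rho$.

Since $Q/P=\rho e^{-h_R}$, the Cauchy–Schwarz inequality yields

$$\tfrac1{16}\le Q(C)^2\le P(C)\,\mathbb E_{E\setminus R}[Q/P]\le P(C)\rho^2.\qquad\square$$

**Lemma 4.** *If $0\le f\le1$, then $\big|\sqrt{\hat{\mathbb E}f}-\sqrt{\mathbb Ef}\big|\le t$ with probability at least $1-2e^{-nt^2}$.*

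*Proof.* By Hoeffding [1963, Theorem 1], each tail of $\hat{\mathbb E}f$ beyond a level $a$ has probability at most $e^{-n\,\mathrm{kl}(a\|\mathbb Ef)}$, where $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates the squared Hellinger distance, so $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. $\square$

### A.1 Proof of Theorem 1

Let $\mathcal A$ be the family of sets of at most $N$ pairs, so that $|\mathcal A|\le p^{2N}$. Define

$$t\triangleq\frac{(1-e^{-\lambda})e^{-2\kappa}}{100},\qquad m_F\triangleq\min\{1,e^{-2h_F}\}.\tag{13}$$

The decoder applies Steps 1–3 to each graph and then merges the results.

1. **Candidates.** For each $F\in\mathcal A$, form a graph on $V$ as follows. Include the pair $e$ if the empirical mean of $e^{-h_F}x_e$, with each value clipped to $[-1/t,1/t]$, exceeds $3t$. The vertex sets of the connected components of all these graphs are the *candidates*.

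2. **Certification.** A candidate $S$ is *certified* if there is an $F\in\mathcal A$ with $F\subseteq\partial S$ such that
$$\sqrt{\hat{\mathbb E}[1/\cosh h_F]}\ge e^{-\kappa/2}-t\tag{14}$$
and, for all $A,B\in\mathcal A$ with $A,B\subseteq\partial S$,
$$\sqrt{\hat{\mathbb E}[m_F\mathbf 1\{h_A>h_B\}]}\le\sqrt{\hat{\mathbb E}[m_F\mathbf 1\{h_A<h_B\}]}+2t.\tag{15}$$
Fix one such $F$ and call it $F(S)$.

3. **Elimination.** A vertex $w$ is *resolved* if $V\setminus\{w\}=S_1\triangle\cdots\triangle S_r$ for some certified sets. Find one such representation by Gaussian elimination over $\mathbb F_2$, and put $F^w\triangleq F(S_1)\triangle\cdots\triangle F(S_r)$. For resolved vertices $w<v$, report the edge $\{w,v\}$ if $|F^w\cap\partial\{v\}|$ is odd.

4. **Merging.** Add to each graph the edges inside $V_c$ reported for the other.

There are at most $p^{2N+1}$ candidates, so the decoder uses $np^{O(N)}$ operations.

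Let $\mathcal E$ be the event that both of the following hold.

- The bound of Lemma 4 holds for $1/\cosh h_F$ and $m_F\mathbf 1\{h_A>h_B\}$, for all $F,A,B\in\mathcal A$.
- For every $F=E\cap\partial S$ with $S$ light, and every pair $e$, the clipped mean in Step 1 is within $3t$ of $\mathbb E[e^{-h_F}x_e]$.

In the second item, $F\in\mathcal A$ by (10), and $Y\triangleq e^{-h_F}x_e$ has $\mathbb E[Y^2]=1$ by (9). Since $(|Y|-1/t)_+\le tY^2/4$, clipping moves the mean by at most $t/4$. By Bernstein's inequality, the clipped empirical mean deviates from its expectation by more than $5t/2$ with probability at most

$$2\exp\Big(-\frac{n(5t/2)^2}{2+10/3}\Big)\le2e^{-nt^2}.$$

There are at most $3p^{6N}$ conditions in total. By (5), $\mathcal E$ fails with probability at most $6p^{6N}e^{-nt^2}\le\delta/2$.

**Lemma 5.** *On $\mathcal E$, every vertex outside $H_\kappa(\mathcal G)$ is resolved.*

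*Proof.* By Lemma 2, it suffices to write each light set $S_0$ as a disjoint union of certified sets. Let $F_0=E\cap\partial S_0$. Then

$$\mathbb E[e^{-h_{F_0}}x_e]=e^{-\phi(S_0)}\,\mathbb E_{E\setminus F_0}[x_e].$$

This is zero if $e$ joins different components of $(V,E\setminus F_0)$. If $e\in E\setminus F_0$, the Griffiths inequalities show that it is at least $e^{-\kappa}\tanh\lambda$, which exceeds $6t$ because $\tanh\lambda\ge1-e^{-\lambda}$. Hence Step 1 applied to $F_0$ finds exactly the components of $(V,E\setminus F_0)$, and $S_0$ is a union of some of them.

Let $S$ be one of these components and let $F=E\cap\partial S$. Since $F\subseteq F_0$, the set $S$ is light, and Lemma 1 gives (14). By (9), $m_F(x)P(x)=\min\{P(x),P(x^S)\}$, which is invariant under flipping $S$. For $A,B\subseteq\partial S$, this flip exchanges the events $\{h_A>h_B\}$ and $\{h_A<h_B\}$. The two population means corresponding to (15) are thus equal, so (15) holds. $\square$

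**Lemma 6.** *On $\mathcal E$, any two certified sets $S,T$ satisfy*

$$|F(S)\cap\partial T|\equiv|E\cap\partial S\cap\partial T|\pmod2.\tag{16}$$

*Proof.* Write $F=F(S)$ and $F^*=E\cap\partial S$, and define the measure $J(x)\triangleq m_F(x)P(x)$. On $\mathcal E$, conditions (14) and (15) give

$$\mathbb E[1/\cosh h_F]\ge0.96\,e^{-\kappa},\tag{17}$$

$$\sqrt{J(h_A>h_B)}\le\sqrt{J(h_A<h_B)}+4t\tag{18}$$

for all $A,B\in\mathcal A$ contained in $\partial S$. Since $1/\cosh h_F\le2\sqrt{m_F}$, every event $C$ satisfies

$$\mathbb E[\mathbf 1_C/\cosh h_F]\le2\sqrt{J(C)}.\tag{19}$$

*The true cut is small.* Suppose that $F^*$ has a subset $A$ of size $N$. By (10),

$$J(h_A\le0)\le P(h_A\le0)\le\mathbb E[e^{-h_A}]\le e^{-2\kappa-4}.$$

By (18) with $B=\emptyset$, the square root of the total mass of $J$ is then at most $2e^{-\kappa-2}+4t$. So (19) gives $\mathbb E[1/\cosh h_F]\le(4e^{-2}+0.08)e^{-\kappa}$, contradicting (17). Hence $F^*\in\mathcal A$.

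*The two cut energies rarely differ.* Let $g\triangleq h_F-h_{F^*}$. Its values are integer multiples of $\lambda$, and $g(x^S)=-g(x)$. From (9) and $m_F(x^S)=e^{2h_F(x)}m_F(x)$, we get $J(x^S)=e^{2g(x)}J(x)$. Therefore $J(g>0)\le e^{-2\lambda}J(g<0)$. Now (18) with $(A,B)=(F^*,F)$ gives $(1-e^{-\lambda})\sqrt{J(g<0)}\le4t$, and so

$$J(g\ne0)\le\frac{32t^2}{(1-e^{-\lambda})^2}\le\frac{e^{-4\kappa}}{300}.\tag{20}$$

*Certified sets are nearly light.* By Lemma 1, (17), (19) and (20),

$$e^{-\phi(S)}\ge\mathbb E[\mathbf 1\{g=0\}/\cosh h_F]\ge0.96\,e^{-\kappa}-2\sqrt{J(g\ne0)}\ge0.8\,e^{-\kappa}.\tag{21}$$

The same bound holds for $T$.

*Parity.* Suppose that (16) fails, so that $|(F\triangle F^*)\cap\partial T|$ is odd. Then $g(x)-g(x^T)$ is an odd multiple of $2\lambda$ for every $x$, and some $y\in\{x,x^T\}$ has $g(y)\ne0$. Flipping $S$ negates both $g$ and $h_F$, so one of $y,y^S$ lies in

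$$C\triangleq\{g\ne0,\ h_F\le0\}.$$

Lemma 3 and (21) give $P(C)\ge(0.8)^4e^{-4\kappa}/16>e^{-4\kappa}/40$. But $m_F=1$ on $C$, so $P(C)=J(C)\le e^{-4\kappa}/300$ by (20). This is a contradiction. $\square$

Let $w<v$ be resolved through the certified sets $\{S_a\}$ and $\{T_b\}$, respectively. By (9), the symmetric difference of the sets $\partial S_a$ is $\partial\{w\}$, and that of the sets $\partial T_b$ is $\partial\{v\}$. Summing (16) gives, modulo two,

$$|F^w\cap\partial\{v\}|\equiv\sum_{a,b}|F(S_a)\cap\partial T_b|\equiv\sum_{a,b}|E\cap\partial S_a\cap\partial T_b|\equiv|E\cap\partial\{w\}\cap\partial\{v\}|.\tag{22}$$

The last quantity is 1 if $\{w,v\}\in E$ and 0 otherwise. On $\mathcal E$, Step 3 therefore returns exactly the subgraph induced on the resolved vertices. By Lemma 5, this includes every edge that avoids the core.

With probability at least $1-\delta$, the event $\mathcal E$ holds for both graphs. Step 4 then adds only true edges, and it supplies every shared edge that avoids one of the two cores. $\square$

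### A.2 Proof of Theorem 2

Let $\theta_e\in\{0,\pm\lambda\}$ be the couplings of one graph $\mathcal G$, with law $P\propto\exp(\sum_e\theta_ex_e)$. Let $\mathcal U$ be the family of sums of at most $2c$ terms $\pm\lambda x_e$, with repetitions allowed. Then $|\mathcal U|\le p^{4c}$. Set $t\triangleq e^{-2\lambda c}\tanh(\lambda)/6$.

Call a model $\theta'$, with law $P'$ and expectation $\mathbb E'$, *plausible* if

$$\Big|\sqrt{\hat{\mathbb E}f}-\sqrt{\mathbb E'f}\Big|\le t\quad\text{for all } f=e^{-2u-4\lambda c}\,\mathbf 1\{u'>0\},\quad u,u'\in\mathcal U.$$

The decoder returns the graph $\mathcal G'=(V,E')$ of a plausible model that minimizes $d^c$. By Lemma 4 and (6), the true model is plausible with probability at least $1-\delta/2$. In that case $d^c(\mathcal G')\le d^c(\mathcal G)$, and for all $u,u'\in\mathcal U$,

$$\mathbb E[e^{-2u}\mathbf 1\{u'>0\}]\approx\mathbb E'[e^{-2u}\mathbf 1\{u'>0\}].\tag{23}$$

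Here $a\approx b$ means $|\sqrt a-\sqrt b|\le\tanh(\lambda)/3$.

Let $D\triangleq E\triangle E'$, and let $S,T$ satisfy $|E'\cap\partial S|\le c$ and $|E\cap\partial T|\le c$. We claim that $|D\cap\partial S\cap\partial T|$ is even. Suppose that it is odd, and define

$$h'\triangleq\sum_{e\in\partial S}\theta'_ex_e,\qquad h\triangleq\sum_{e\in\partial T}\theta_ex_e,\qquad g\triangleq\sum_{e\in\partial S\cap\partial T}(\theta'_e-\theta_e)x_e.$$

Then $g\in\mathcal U$ is always an odd multiple of $\lambda$, and each of the two flips negates it. Choose $C=\{g>0\}$ or $C=\{g<0\}$ so that $P(C)\ge1/2$, and let $\bar C$ be its complement. The identities $P(x^T)=e^{-2h(x)}P(x)$ and $P'(x^S)=e^{-2h'(x)}P'(x)$, together with (23), give

$$P(C)=\mathbb E[e^{-2h}\mathbf 1_{\bar C}]\approx\mathbb E'[e^{-2h}\mathbf 1_{\bar C}]=\mathbb E'[e^{-2h'(x)-2h(x^S)}\mathbf 1_C]\approx\mathbb E[e^{-2h'(x)-2h(x^S)}\mathbf 1_C]\triangleq a_1,$$

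$$P(C)\approx P'(C)=\mathbb E'[e^{-2h'}\mathbf 1_{\bar C}]\approx\mathbb E[e^{-2h'}\mathbf 1_{\bar C}]=\mathbb E[e^{-2h(x)-2h'(x^T)}\mathbf 1_C]\triangleq a_2.$$

Since $2/3<1/\sqrt2$, both $\sqrt{a_1}$ and $\sqrt{a_2}$ lie strictly between $(1-\tanh\lambda)\sqrt{P(C)}$ and $(1+\tanh\lambda)\sqrt{P(C)}$. Hence $e^{-4\lambda}<a_1/a_2<e^{4\lambda}$. However, the ratio of the two integrands is $e^{-4g}$, and on $C$ the function $g$ has constant sign and magnitude at least $\lambda$. This contradiction proves the claim.

Write $H=H^c(\mathcal G)$ and $H'=H^c(\mathcal G')$. Cut size is symmetric and submodular, so the uncrossing in Lemma 2 applies to it. By Menger's theorem, if $w\notin H'$, then $V\setminus\{w\}$ is a disjoint union of sets $S$ as in the claim. Likewise, if $v\notin H$, then $V\setminus\{v\}$ is a disjoint union of sets $T$ as in the claim. Summing as in (22) shows that $\{w,v\}\notin D$ for all such $w\ne v$.

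Consequently, an edge of $E\setminus E'$ either meets $H$ or lies inside $H'\setminus H$. There are at most $d^c(\mathcal G)$ edges of the first kind.

For the second kind we use a bound of Mader [1973]: a simple graph on $s\ge1$ vertices with at most $c$ edge-disjoint paths between any two vertices has at most $(c+1)(s-1)/2$ edges. To see this, take a Gomory–Hu tree, that is, a tree on the same vertices in which each edge defines a minimum cut between its ends. Each of these $s-1$ cuts has at most $c$ edges. Every graph edge crosses at least one of the cuts, and all but at most $s-1$ cross at least two.

The bound applies to the subgraph of $\mathcal G$ induced on $H'\setminus H$. Every vertex of $H'$ has degree at least $c+1$ in $\mathcal G'$, so there are at most $(c+1)|H'|/2\le d^c(\mathcal G')$ edges of the second kind. The same count applies to $E'\setminus E$. Thus $|D|\le2d^c(\mathcal G)+2d^c(\mathcal G')\le4d^c(\mathcal G)$, and a union bound over the two graphs finishes the proof. $\square$

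## B Proofs of Necessary Conditions

Both ensembles consist of pairs $(\mathcal G,\mathcal G)$ in which $\mathcal G$ has at most $\gamma k$ edges. Such pairs belong to $\mathcal I_\eta$, and the data $\mathbf X$ consist of $2n$ independent samples from one model.

### B.1 Fano's Lemma

We use the following form of Fano's inequality for approximate recovery [Duchi and Wainwright, 2013, Scarlett and Cevher, 2016].

**Lemma 7.** *Let $\mathcal G$ be uniform on an ensemble $\mathcal T$. Suppose that every edge set is within edit distance $d$ of at most $A(d)<|\mathcal T|$ members of $\mathcal T$. Then any decoder satisfies*

$$\mathbb P[|E\triangle\hat E|\le d]\le\frac{I(\mathcal G;\mathbf X)+\log2}{\log(|\mathcal T|/A(d))}.\tag{24}$$

### B.2 Ensemble Constructions and Proofs of Theorems 3 and 4

**Ensemble 1 (Theorem 3).** This ensemble adapts the near-clique constructions of Santhanam and Wainwright [2012] and Scarlett and Cevher [2016] so that all members have the same degrees. Let $r\triangleq\lfloor(\kappa/\lambda+1)/3\rfloor$ and $\Delta\triangleq3r-1$. The hypotheses give

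$$\frac\kappa{4\lambda}\le r\le\frac\kappa{2\lambda},\qquad\kappa-3\le\lambda\Delta\le\kappa.\tag{25}$$

A *block* consists of two cliques on $2r$ vertices, each divided into $r$ pairs. Between each pair $\{a,a'\}$ of the first clique and each pair $\{b,b'\}$ of the second, we place a *switch*. It contributes the edges $ab,a'b'$ when off and the edges $ab',a'b$ when on. For every setting of its $r^2$ switches, a block is $\Delta$-regular and has at most $6r^2$ edges. A disjoint union of blocks and isolated vertices has $\log\zeta\le\kappa$, and hence an empty $\kappa$-core.

**Lemma 8.** *If two blocks with laws $P$ and $P'$ differ in one switch, then $D_{\rm KL}(P'\|P)\le\epsilon\triangleq C_1\lambda^2e^{-4\kappa}$, where $C_1$ is an absolute constant.*

*Proof.* Let $Y$ be the set of vertices with the minority sign. In case of a tie, take the side containing a fixed vertex. For each possible value $U$ of $Y$,

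$$P(Y=U)=P(Y=\emptyset)\,e^{-2\lambda|E\cap\partial U|}.$$

Since $|U|\le2r$, each vertex of $U$ has at least $r$ neighbors outside $U$. Hence $P(|Y|=j)\le(4er/j)^je^{-2\lambda rj}$. Splitting the sum at $j=1/\lambda$, and using $\lambda\le1$ and $\lambda r\ge7$, we obtain

$$\mathbb E[e^{8\lambda|Y|}]\le e^8+\sum_{j\ge1}\big(4e^9\lambda r\,e^{-2\lambda r}\big)^j\le e^8+1.\tag{26}$$

For distinct $u,v\in U$ and $U'=U\setminus\{u,v\}$, we have $|E\cap\partial U|\ge|E\cap\partial U'|+2\Delta-4|U'|-2$. The map $U\mapsto U'$ is injective, and $U'$ is a possible value of $Y$. Summing over $U$ and using (25) and (26) gives

$$P(u,v\in Y)\le e^{-4\lambda\Delta+4\lambda}\,\mathbb E[e^{8\lambda|Y|}]\le e^{16}(e^8+1)e^{-4\kappa}.\tag{27}$$

Now $P'=e^qP/\mathbb E[e^q]$ with $q=\pm\lambda(x_a-x_{a'})(x_b-x_{b'})\in\{0,\pm4\lambda\}$. If $q\ne0$, then $Y$ contains one of $a,a'$ and one of $b,b'$. So $P(q\ne0)$ is at most four times the bound in (27). Finally, the $\chi^2$ bound on relative entropy gives

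$$D_{\rm KL}(P'\|P)\le\frac{\mathbb E[(e^q-1)^2]}{(\mathbb E[e^q])^2}\le e^{8\lambda}(e^{4\lambda}-1)^2P(q\ne0),$$

and $e^{4\lambda}-1\le e^4\lambda$ for $\lambda\le1$. $\square$

Take $s\triangleq\min\{\lfloor\gamma k/(6r^2)\rfloor,\lfloor p/(4r)\rfloor\}$ disjoint blocks. By (25), $s\ge1$, and the number of switches is $sr^2\ge M/32$. Form $d+1$ disjoint groups of $L\triangleq\lfloor sr^2/(d+1)\rfloor\ge16$ switches. In group $j$, turn on one uniformly chosen switch $W_j$, independently across groups, and leave all other switches off. This defines an ensemble $\mathcal T$ with $|\mathcal T|=L^{d+1}$.

Let $W_{-j}$ denote the choices outside group $j$. By independence,

$$I(\mathcal G;\mathbf X)\le\sum_jI(W_j;\mathbf X\mid W_{-j})\le2n(d+1)\epsilon.\tag{28}$$

The second step applies Lemma 8, using as reference the graph in which all switches of group $j$ are off.

Each group in which two members of $\mathcal T$ differ contributes 8 to their edit distance. Two members within distance $d$ of one edge set therefore differ in at most $d/4$ groups. Hence

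$$A(d)\le2^{d+1}L^{(d+1)/4}\le L^{(d+1)/2}.$$

If the success probability is at least $3/4$, then (24) and (28) give

$$2n\epsilon\ge\tfrac38\log L-\log2\ge\tfrac18\log L.$$

Since $M/(d+1)\le64L\le L^{5/2}$, this proves (7). $\square$

**Ensemble 2 (Theorem 4).** As in Tandon et al. [2014], we bind hubs together by many paths of length two. Take four hubs indexed by $\mathbb Z_4$ and four groups of $m/8$ further vertices. In $\mathcal G$, join each vertex of group $j$ to hubs $j$ and $j+1$. In $\mathcal G'$, join it to hubs $j+2$ and $j+3$. Both graphs have $m$ edges, so $(\mathcal G,\mathcal G)$ and $(\mathcal G',\mathcal G')$ lie in $\mathcal I_\eta(\kappa,m)$. The two edge sets are disjoint, so no output is within distance $m-1$ of both.

Summing over the spin of a non-hub vertex gives a factor $2\cosh2\lambda$ if its two hubs agree, and a factor 2 otherwise. Each of the 14 nonconstant hub configurations has at least two disagreeing consecutive pairs. Comparing with the two constant configurations, the hubs fail to be all equal with probability at most $7(\cosh2\lambda)^{-m/4}$ in either model.

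Conditioned on all hubs being equal, the two laws coincide. The total variation distance between the two laws of $\mathbf X$ is therefore at most $14n(\cosh2\lambda)^{-m/4}$. An error probability of at most $1/4$ on both pairs forces this distance to be at least $1/2$, which proves (8). $\square$
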